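# Level Statistics of Strongly Correlated Wishart Matrices and of the Brownian Sheet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study doubly correlated Wishart matrices whose two correlation lengths are proportional to the size of the matrix. The large-size limit is then a single compact random operator, whose kernel is the Ornstein–Uhlenbeck sheet. We prove that the planar equations give its $j$-th eigenvalue with relative error $O(j^{-1+\epsilon})$, and that in almost every realization the level spacings follow the law of the Gaussian orthogonal ensemble. The same holds for the Brownian sheet and, more generally, for Gaussian kernels with a product covariance whose two factors have power-law spectra.

---

Wishart matrices with correlations along both rows and columns are a common model of data in statistics, telecommunication and finance [1–3]. Their spectra are well understood when the correlations reach over a small part of the matrix. This paper concerns the case when they reach over all of it.

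The ensemble consists of real centred Gaussian $N\times T$ matrices with
$$\mathbb E\,X_{i\alpha}X_{j\beta}=C_{ij}A_{\alpha\beta},\tag{1}$$
and the object of interest is the covariance matrix $c=XX^{\mathsf T}/T$. Burda, Jurkiewicz and Wacław [1], continuing [2], summed the planar diagrams for its Green's function. Written with unnormalized traces, their solution says that $w=\operatorname{Tr}XX^{\mathsf T}(z-XX^{\mathsf T})^{-1}$ is asymptotically determined by
$$w=\operatorname{Tr}\frac{C}{Z-C}=\operatorname{Tr}\frac{A}{Z'-A},\qquad z=wZZ'.\tag{2}$$
Their main example is an exponential autocorrelation of range much shorter than $T$.

The sizes $N$ and $T$ do not appear in (2), so the equation makes sense far outside the regime in which it was derived. Take
$$C_{ij}=e^{-|i-j|/(\ell N)},\qquad A_{\alpha\beta}=e^{-|\alpha-\beta|/(\ell' T)},\tag{3}$$
with $\ell,\ell'$ fixed. This describes a fixed piece of a random field measured with increasing resolution. The entries of $X$ are values of the Ornstein–Uhlenbeck sheet on $[0,1]^2$. The eigenvalues of $c/N$ converge to the squared singular values of the integral operator with this kernel.

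In this limit there is no large parameter. The spectrum stays discrete and random. In the second moment
$$(\operatorname{Tr}A)^2\operatorname{Tr}C^2+(\operatorname{Tr}C)^2\operatorname{Tr}A^2+\operatorname{Tr}C^2\operatorname{Tr}A^2$$
the last, non-planar, term is as large as the other two. We ask **what the spectrum of this operator looks like, and whether random matrix laws still govern it.**

We answer the question for a wider class. In the eigenbases of the two covariances the operator is $X=C^{1/2}GA^{1/2}$, where $G$ is an infinite array of independent standard Gaussians. We assume that the eigenvalues of $C$ and $A$ are positive and satisfy
$$C_i=\gamma\, i^{-\mu}\big(1+O(1/i)\big),\qquad A_\alpha=\gamma'\alpha^{-\nu}\big(1+O(1/\alpha)\big),\qquad \mu,\nu>1.\tag{4}$$
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $XX^{\mathsf T}$. Put
$$d=\mu+\nu-1,\qquad \kappa_\mu=\frac{\pi/\mu}{\sin(\pi/\mu)},\qquad \Lambda=\gamma\gamma'\,\frac{\kappa_\mu^{\mu}\,\kappa_\nu^{\nu}}{\kappa_d^{\,d}},\qquad x_j=\Big(\frac{\Lambda}{\lambda_j}\Big)^{1/d}.\tag{5}$$
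For small $Z$ one has $\operatorname{Tr}C(Z-C)^{-1}\approx-\kappa_\mu(-\gamma/Z)^{1/\mu}$, so a formal use of (2) suggests $x_j\approx j$. Denote by $\mathrm{Sine}_1$ the bulk limit of the Gaussian orthogonal ensemble (GOE), normalized to unit density. We shall prove three statements.

**(I) Rigidity.** *For every $\epsilon>0$, almost surely $x_j=j+O(j^\epsilon)$. Equivalently,*
$$\lambda_j=\Lambda\,j^{-d}\big(1+O(j^{-1+\epsilon})\big).\tag{6}$$

**(II) Statistics at a fixed level.** *As $y\to\infty$, the point process $\{x_j-y\}$ converges in law to $\mathrm{Sine}_1$.*

**(III) Statistics of one realization.** *For almost every fixed $X$, if $y$ is drawn uniformly from $[0,k]$, the law of $\{x_j-y\}$ converges to $\mathrm{Sine}_1$ as $k\to\infty$. In particular, the empirical distribution of the spacings $x_{j+1}-x_j$ converges to the Gaudin–Mehta distribution of the GOE.*

The closest earlier results are the local laws for separable covariance matrices [4] and for Gram matrices [5]. They concern matrices of comparable dimensions with variances bounded on a common scale, and do not cover (3) or (4). The dimension-free results of [6] allow a trace-class $C$, but for independent measurements. Smoothness of a kernel gives upper bounds on its singular values [7], without constants or local information. The Brownian sheet matrix of [8] is a different object, a finite matrix whose entries are independent sheets. Random matrix statistics are known for operators obtained as limits of random matrix ensembles with such statistics, for example the stochastic Airy operator [9]. For the sheets we know of no earlier proof even of the leading term of (6).

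Our tools have well-known ancestors. The moment estimate behind the local law follows [10]. Control of eigenvectors by a product of two Green's functions comes from [11]. The use of equidistributed eigenvectors to transfer level statistics from one spectral parameter to another goes back to [12]. The one deep result which we use without proof is the fixed-energy universality theorem of [13], stated below.

We turn to the derivation. By rescaling we may set $\gamma=\gamma'=1$. From now on $k$ is a large real number, the place in the spectrum which we examine. It will play the role of the matrix size, and we write $\operatorname{tr}=k^{-1}\operatorname{Tr}$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $K$ denotes constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than any negative power of $k$. We write $Y\prec y$, or $Y=O_\prec(y)$, if $\|Y\|\le k^\epsilon y$ w.o.p. for every $\epsilon>0$.

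We first discard the rows and columns with index above $n$, where $n$ is a fixed power of $k$. The discarded part has mean squared Hilbert–Schmidt norm $O(n^{1-\mu}+n^{1-\nu})$. If the power is large enough, Weyl's inequality shows that w.o.p. the points $x_j\le4k$ move by less than $k^{-4}$. Such shifts are harmless below, so we work with finite matrices.

For constants $p,q>0$ with $pq=\Lambda$ define
$$W=\frac1{\sqrt k}\begin{pmatrix}0&G\\G^{\mathsf T}&0\end{pmatrix},\qquad D=\begin{pmatrix}pk^{-\mu}C^{-1}&0\\0&qk^{-\nu}A^{-1}\end{pmatrix},\qquad H=D+W.\tag{7}$$
The eigenvalues of $D^{-1/2}WD^{-1/2}$ are $\pm(k/x_j)^{d/2}$. Let $\mathcal N(y)=\#\{j:x_j<y\}$, and let $n_-$ count negative eigenvalues. By the law of inertia,
$$n_-(ED+W)=\mathcal N\big(kE^{-2/d}\big),\qquad E>0.\tag{8}$$

Let $E_1,E_2$ be the projectors on the two blocks. We call their linear combinations *block scalars*. Gaussian integration gives
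$$\mathbb E\,WBW=\mathcal S[B]+\frac1kB^\circ,\tag{9}$$
where
$$\mathcal S[B]=\operatorname{tr}(E_2B)\,E_1+\operatorname{tr}(E_1B)\,E_2,\qquad B^\circ=E_1B^{\mathsf T}E_2+E_2B^{\mathsf T}E_1 .$$

The planar Green's function of $H$ at zero can be written explicitly. Put
$$\xi=\kappa_de^{i\pi/d},\quad u=p\Big(\frac{\xi}{\kappa_\mu}\Big)^{\mu},\quad v=q\Big(\frac{\xi}{\kappa_\nu}\Big)^{\nu},\quad U=uE_1+vE_2,\quad M=(D+U)^{-1}.\tag{10}$$
Then $uv=-\xi$ and $\operatorname{Im}\xi=\pi/d$. Both $u$ and $v$ lie in the upper half-plane, because $\mu,\nu<d$. We fix the ratio $p/q$ by requiring $\operatorname{Im}u=\operatorname{Im}v$, and call the common value $\beta$.

By (4), before truncation the first block of $D$ has $k(y/p)^{1/\mu}+O(1)$ entries below $y$, uniformly in $y$. Sums may therefore be replaced by integrals with error $O(1/k)$. From $\int_0^\infty(py^\mu+u)^{-1}dy=\kappa_\mu(u/p)^{1/\mu}/u$, its derivative and its primitive in $u$, we get, up to $O(1/k)$,
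$$\operatorname{tr}E_1M=\frac\xi u=-v,\qquad \operatorname{tr}E_1M^2=\Big(1-\frac1\mu\Big)\frac{\xi}{u^2},\qquad \operatorname{tr}E_1\arg(D+U)=\frac{\pi\mu}d .\tag{11}$$
The second block is analogous. Since $\operatorname{Im}M=-\beta|M|^2$ and $DM=1-UM$, it follows with the same accuracy that
$$\mathcal S[M]=-U,\quad \operatorname{tr}UM=2\xi,\quad \operatorname{tr}E_1|M|^2=\operatorname{tr}E_2|M|^2=1,\quad \tfrac12\operatorname{tr}D|M|^2=\bar D:=\frac{\pi}{d\beta}.\tag{12}$$
For $0\le\tau\le1$, the map $\Delta\mapsto\Delta-\tau\mathcal S[M\Delta M]$ on block scalars has determinant
$$1-\tau^2(1-1/\mu)(1-1/\nu)+O(1/k),\tag{13}$$
so its inverse is bounded.

We shall often use the Chevet–Gordon inequality together with Gaussian concentration [14]. For deterministic real $S,S'$, with probability at least $1-2e^{-y^2/2}$,
$$\|S^{\mathsf T}WS'\|\le\frac2{\sqrt k}\Big(\|S\|\|S'\|_2+\|S\|_2\|S'\|+y\|S\|\|S'\|\Big).\tag{14}$$

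To compare $M$ with the true Green's function we interpolate:
$$H_\tau=D+\sqrt\tau\,W+(1-\tau)U+\zeta,\qquad R=H_\tau^{-1},\qquad \eta=(1-\tau)\beta+\operatorname{Im}\zeta .\tag{15}$$
Here $H_\tau=\operatorname{Re}H_\tau+i\eta$ is a normal matrix, and $H_1=H+\zeta$.

Two estimates are proved in Appendix 1. First, w.o.p., for all $\tau\in[0,1]$ and $|\zeta|\le1$,
$$1+D\le K\big(1+|\operatorname{Re}H_\tau|\big),\qquad \operatorname{tr}\big(1+|\operatorname{Re}H_\tau|\big)^{-1}\le K.\tag{16}$$
Second, for every deterministic diagonal $B$ with $|B|\le1+D$ and every $\epsilon>0$,
$$\operatorname{tr}B(R-M)\prec|\zeta|+\frac1{k\eta},\tag{17}$$
simultaneously for all $\tau\in[0,1]$ and all $\zeta$ with $|\zeta|\le k^{-\epsilon}$, $\operatorname{Im}\zeta\ge k^{-1+\epsilon}$.

Let $h_j$ be the eigenvalues of $H$. The number of them in $[-y,y]$ is at most $2ky\,|\operatorname{Im}\operatorname{tr}(H+iy)^{-1}|$. Hence (16), (17) and a dyadic summation give, for $1/k\le y\le1$,
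$$\#\{j:|h_j|\le y\}\prec ky,\qquad \sum_j\frac1{|h_j|+y}\prec k,\qquad \sum_j\frac1{h_j^2+y^2}\prec\frac ky.\tag{18}$$

The last ingredient, proved in Appendix 2, concerns eigenvectors. Let $\Pi$ be the spectral projector of $H$ on $[-k^{-3/4},k^{-3/4}]$. There is $\delta\in(0,1/50]$ such that, with probability $1-O(k^{-\delta})$,
$$\big\|\Pi(E_1-\tfrac12)\Pi\big\|\le k^{-\delta},\qquad \big\|\Pi(D-\bar D)\Pi\big\|\le k^{-\delta}.\tag{19}$$

**We now prove (I).** Take $\zeta=ik^{-1+\epsilon}$. Let $\Theta(\tau)$ be the sum of the arguments, in $(0,\pi)$, of the eigenvalues of $H_\tau$. It is a continuous branch of $\operatorname{Im}\log\det H_\tau$. By (11),
$$\Theta(0)=\pi k(\mu+\nu)/d+O(k^\epsilon).$$
We differentiate in $\tau$ and eliminate $W$ by means of (15):
$$\Theta'=-\operatorname{Im}\Big[\frac12\operatorname{Tr}UR+\frac{\operatorname{Tr}(D+U)(R-M)+\zeta\operatorname{Tr}R}{2\tau}\Big]=-\frac{\pi k}d+O_\prec\Big(\frac{k^\epsilon+1/\eta}{\tau}\Big).\tag{20}$$
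The second equality uses (12) and (17).

We integrate (20) from a large negative power of $k$ up to $1$. The remaining interval is negligible, because w.o.p. $|\Theta'|\le k^K/\sqrt\tau$. The result is $\Theta(1)=\pi k+O_\prec(k^\epsilon)$. On the other hand, by (18),
$$|\Theta(1)-\pi n_-(H)|\le K\sum_j\frac{|\zeta|}{|h_j|+|\zeta|}\prec k^\epsilon .$$
Since $\epsilon$ is arbitrary, (8) gives $\mathcal N(k)-k\prec1$. The Borel–Cantelli lemma over integer $k$ proves (I).

**Next we prove (II)**, in a conditional form which will also give (III). Put $b=k^{\delta/20}$ and let $b/2\le kt\le2b$. With an independent copy $G'$ of $G$, form
$$G''=\frac{G+\sqrt t\,G'}{\sqrt{1+t}},$$
which has the law of $G$. Let $x_j''$ and $\mathcal N''$ refer to $G''$.

**(II′)** *There is an event $\Omega_k$, depending only on $G$ and of probability $1-O(k^{-\delta})$, such that the conditional law of $\{x_j''-k(1+t)^{1/d}\}$ given $G$ tends to $\mathrm{Sine}_1$, uniformly in $G\in\Omega_k$ and in $t$.*

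This implies (II), because for $t=b/k$ the number $k(1+t)^{1/d}$ runs over all large reals.

Let $\Omega_k$ be the event on which the following hold:

- the truncation estimate, (16) and (19);
- the bounds (18), with the factor $b^{1/100}$;
- the bound (17) for $B=1$ and $\tau=1$, with the same factor, for $|\zeta|\le k^{-1/2}$ and $\operatorname{Im}\zeta\ge b^{1/4}/k$.

Fix $G\in\Omega_k$. Until the end of this proof, $\lesssim$ and $\tilde O$ denote bounds which hold up to a factor $b^{1/10}$, w.o.p. with respect to $G'$.

Write $\hat H=kH$, with eigenvalues $e_j=kh_j$. The last condition says that the Poisson integral of $\sum_j\delta_{e_j}$ tends uniformly to $2\beta/\pi$ at heights above $b^{1/4}$. By the continuity theorem for Poisson integrals, uniformly over intervals $\mathcal I\subset[-b^{12},b^{12}]$ of length at least $b^{1/2}$,
$$\#\{j:e_j\in\mathcal I\}=\big(2\beta/\pi+o(1)\big)|\mathcal I|.\tag{21}$$

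Let $W'$ be built from $G'$ as in (7). For $s$ in a bounded interval set
$$V=k\sqrt t\,W',\qquad Y(s)=\hat H+V+sD.$$
By (8),
$$n_-\big(Y(s)\big)=\mathcal N''\big(k(1+t)^{1/d}-2s/d+o(1)\big).\tag{22}$$
We work in the eigenbasis of $H$ and divide the indices into three groups:
$$I:\ |e_j|\le b^4,\qquad J:\ b^4<|e_j|\le b^{12},\qquad F:\ |e_j|>b^{12}.$$
The bounds (19) apply on $I\cup J$. We shall show that the group $F$ only shifts the spectrum.

Let $\Pi_I$ be the projector on $I$, and let $S=|\hat H|^{-1/2}$ on $J\cup F$. Then $\|S\|\le b^{-2}$, and (18) gives $\|S\|_2\lesssim1$ and $|I|\lesssim b^4$. From (14) and (16),
$$\|SVS\|\lesssim b^{-3/2},\quad \|SV\Pi_I\|\lesssim b^{1/2},\quad \|SDS\|\le Kb^{-4},\quad \|SD\Pi_I\|\le Kb^{-2}.\tag{23}$$
Thus $SY(s)S=\operatorname{sgn}\hat H+\tilde O(b^{-3/2})$ on $J\cup F$. This block of $Y(s)$ is therefore invertible and has the same inertia as the corresponding block of $\hat H$. By (19) and (23), its Schur complement is
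$$\Sigma+s\bar D-V_{IF}\hat H_F^{-1}V_{FI}+\tilde O(b^{-1/2}),\qquad \Sigma=\hat H_I+V_{II}-V_{IJ}\hat H_J^{-1}V_{JI}.\tag{24}$$

Let $\Gamma=\hat H_F^{-1}$, extended by zero. By (18), $\operatorname{Tr}|\Gamma|\lesssim1$ and $\|\Gamma\|_2\lesssim b^{-6}$. By (9), the mean of $V\Gamma V$ is
$$kt\big[\operatorname{Tr}(E_2\Gamma)E_1+\operatorname{Tr}(E_1\Gamma)E_2+\Gamma^\circ\big].$$
By (19), its restriction to $I$ is $e_*+\tilde O(b^{-1})$, where
$$e_*=\tfrac12kt\operatorname{Tr}\Gamma,\qquad |e_*|\lesssim b .$$
The number $e_*$ does not depend on $G'$.

For a unit vector $\psi$, the linear map $G'\mapsto V\psi$ has norm at most $\sqrt{kt}$. Each entry of $V\Gamma V$ is thus a Gaussian quadratic form whose matrix has Hilbert–Schmidt norm at most $kt\|\Gamma\|_2$. It deviates from its mean by $\tilde O(b^{-5})$. Multiplying by $|I|$ bounds the deviation in operator norm by $\tilde O(b^{-1})$. Hence (24) equals
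$$\Sigma+s\bar D-e_*+\tilde O(b^{-1/2}).$$

Now let $Y'$ be the restriction of $\hat H+V$ to $I\cup J$. For $|e|\le b^2$ the same computation applies to $Y'-e$. Its $J$-block has the inertia of $\hat H_J$, and the Schur complement is $\Sigma-e+\tilde O(b^{-1/2})$. Inertia is additive under Schur complements, so for all bounded $s$ simultaneously
$$n_-\big(Y'-e_*+s\bar D+b^{-1/4}\big)\le n_-\big(Y(s)\big)-n_-(\hat H_F)\le n_-\big(Y'-e_*+s\bar D-b^{-1/4}\big).\tag{25}$$
Since $(2\beta/\pi)\bar D=2/d$, equations (22) and (25) say that on bounded intervals the points $x_j''-k(1+t)^{1/d}$ coincide, up to $o(1)$, with the eigenvalues of $(2\beta/\pi)(Y'-e_*)$.

It remains to identify $Y'$. By (21) its size is $m=(4\beta/\pi+o(1))b^{12}$. Let $\Psi_1,\Psi_2$ be the two blocks of the matrix whose columns are the eigenvectors in $I\cup J$. By (19) their polar decompositions are
$$\Psi_1=O_1\big(2^{-1/2}+O(k^{-\delta})\big),\qquad \Psi_2=O_2\big(2^{-1/2}+O(k^{-\delta})\big),$$
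with isometries $O_1,O_2$. The $m\times m$ matrix $\mathsf g=O_1^{\mathsf T}G'O_2$ has independent standard Gaussian entries. The restriction of $V$ to $I\cup J$ is
$$\sqrt{kt}\,\big(\Psi_1^{\mathsf T}G'\Psi_2+\Psi_2^{\mathsf T}G'^{\mathsf T}\Psi_1\big)=\tfrac12\sqrt{kt}\,(\mathsf g+\mathsf g^{\mathsf T})+\tilde O\big(k^{-\delta}\sqrt{bm}\big),$$
and the error tends to zero. After dropping it,
$$b^{-12}Y'=V_0+\sqrt{t_*}\;\frac{\mathsf g+\mathsf g^{\mathsf T}}{\sqrt{2m}},\qquad V_0=b^{-12}\hat H_{I\cup J},\qquad t_*\asymp b^{-11}.\tag{26}$$

For such matrices we use the theorem of Landon, Sosoe and Yau [13, Theorem 2.2], in the following form.

*Let $V_0$ be a deterministic diagonal $m\times m$ matrix with $\|V_0\|\le1$. Suppose that, for a fixed $\epsilon>0$,*
$$g\ge m^{-1+\epsilon},\qquad g'\le m^{-\epsilon},\qquad m^\epsilon g\le t_*\le m^{-\epsilon}g'^2.$$
*Suppose also that $m^{-1}\operatorname{Im}\operatorname{Tr}(V_0-E-i\eta)^{-1}$ lies between two positive constants for $|E|\le g'$ and $g\le\eta\le10$. Let $\varrho$ be the density of the free convolution of the spectrum of $V_0$ with the semicircle law of variance $t_*$. Then for $|E|\le g'/2$ the eigenvalues of (26), centred at $E$ and multiplied by $m\varrho(E)$, have correlation functions converging weakly to those of $\mathrm{Sine}_1$.*

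By (21) the hypotheses hold with $g=b^{-23/2}$, $g'=b^{-1}$ and $E=b^{-12}e_*$.

To find $\varrho(E)$ we use Biane's formula [15]. There is a real $x$ with $|x-E|\le\sqrt{t_*}$ such that $\pi t_*\varrho(E)$ is the least $y\ge0$ satisfying
$$m^{-1}\operatorname{Tr}\big((V_0-x)^2+y^2\big)^{-1}\le1/t_*.$$
The left side decreases in $y$. For $y\asymp t_*$ it equals $(\pi/2+o(1))/y$, by (21). Hence $\varrho(E)\to1/2$, and $m\varrho(E)b^{-12}\to2\beta/\pi$, which is the scale factor found after (25).

The process $\mathrm{Sine}_1$ is determined by its correlation functions, so we obtain convergence in law. The argument applies along any sequence of $k\to\infty$, admissible $t$ and $G\in\Omega_k$. This gives the uniformity and proves (II′).

**Finally we prove (III).** Fix a smooth compactly supported $f\ge0$. Let $\mathcal L(f)$ be the corresponding Laplace functional of $\mathrm{Sine}_1$, and put
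$$\Phi_k=\frac1k\int_k^{2k}\exp\Big(-\sum_jf(x_j-y)\Big)dy.$$
We evaluate $\Phi_k$ on $G''$, with $t=b/k$.

Each $y\in[k,2k]$ equals $k_1(1+t)^{1/d}$ for some $k_1$ for which this $t$ is admissible. By Markov's inequality, with probability $1-O(k^{-\delta/2})$ the fraction of $y$ with $G\notin\Omega_{k_1}$ is at most $k^{-\delta/2}$. On that event (II′) gives
$$\mathbb E[\Phi_k\mid G]=\mathcal L(f)+o(1).$$

The Gaussian Poincaré inequality, applied to the truncated matrix, gives
$$\mathbb E\operatorname{Var}(\Phi_k\mid G)\le t\;\mathbb E\,\Big\|\sum_j\frac{\partial\Phi_k}{\partial\sigma_j}\,C^{1/2}\mathbf u_j\mathbf v_j^{\mathsf T}A^{1/2}\Big\|_2^2,\tag{27}$$
where $X=\sum_j\sigma_j\mathbf u_j\mathbf v_j^{\mathsf T}$ is the singular value decomposition. We have $|\partial\Phi_k/\partial x_j|\le K/k$, so $|\partial\Phi_k/\partial\sigma_j|\le Kk^{d/2}$. Only indices with $x_j\in[k/2,3k]$ contribute, and w.o.p. there are $O(k)$ of them.

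Let $\mathbf u$ be a unit vector in the span of the contributing $\mathbf u_j$, so that $\|X^{\mathsf T}\mathbf u\|^2\le Kk^{-d}$. Split $C^{1/2}\mathbf u=\mathbf y'+\mathbf y''$ into the coordinates $i\le k$ and $i>k$. Clearly $\|\mathbf y''\|^2\le Kk^{-\mu}$. Let $\hat G$ consist of the first $\lceil4k\rceil$ columns of the Gaussian array. Then w.o.p., for all such $\mathbf u$,
$$\|\hat G^{\mathsf T}(\mathbf y'+\mathbf y'')\|^2\le Kk^{1-\mu},\qquad \|\hat G^{\mathsf T}\mathbf y''\|^2\le Kk^{1-\mu},\qquad \|\hat G^{\mathsf T}\mathbf y'\|^2\ge\tfrac k4\|\mathbf y'\|^2 .$$
The first bound holds because $A_\alpha\ge k^{-\nu}/K$ in these columns. The second is the Chevet–Gordon inequality. The third is the standard bound on the least singular value of a tall Gaussian matrix [14].

Hence $\|C^{1/2}\mathbf u\|^2\le Kk^{-\mu}$. In the same way $\|A^{1/2}\mathbf v\|^2\le Kk^{-\nu}$ on the span of the contributing $\mathbf v_j$. The squared norm in (27) is therefore w.o.p. at most $Kk^{1+d-\mu-\nu}=K$, and it is always polynomially bounded. So (27) is $O(t)$.

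It follows that $\mathbb P(|\Phi_k-\mathcal L(f)|>\epsilon)=O(k^{-\delta/2})$ for each $\epsilon>0$. This is summable along $k=r^{4/\delta}$, $r=1,2,\dots$ The ratios of consecutive terms of this sequence tend to one, so $\Phi_k\to\mathcal L(f)$ almost surely. A dyadic sum extends the average to $[0,k]$, and a countable dense family of functions $f$ gives the first part of (III).

For the spacings, apply this to the event that $[y,y+L]$ contains no point. Together with (I) it gives
$$\frac1r\sum_{j\le r}(x_{j+1}-x_j-L)_+\longrightarrow\mathbb P\big(\mathrm{Sine}_1\cap[0,L]=\emptyset\big).$$
Both sides are convex in $L$, so the derivatives converge as well. Up to sign these are the tails of the empirical spacing distribution and of the Gaudin–Mehta distribution. This completes the proof.

Let us return to exponential correlations. The kernel $e^{-|x-y|/\ell}$ on $[0,1]$ has eigenvalues $2\ell/(1+\ell^2\omega_i^2)$ with $(i-1)\pi<\omega_i<i\pi$. Thus (4) holds with $\mu=2$ and $\gamma=2/(\pi^2\ell)$. The limiting eigenvalues of $c/N$ in the model (3) are
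$$\lambda_j=\frac{81\sqrt3}{32\pi^3\,\ell\ell'}\;j^{-3}\big(1+O(j^{-1+\epsilon})\big).\tag{28}$$
The genuine eigenvalues decay as $j^{-2}$, so the estimator shows a different exponent, however fine the resolution.

Sampling the sheet on the grid changes the kernel by $O(N^{-1/2}+T^{-1/2})$ in $L^2$, whereas the $j$-th spacing of singular values is of order $j^{-5/2}$. Statement (II) therefore holds also for the finite matrix when $1\ll y\ll\min(N,T)^{1/5}$.

For the Brownian sheet $C_i=A_i=\pi^{-2}(i-\frac12)^{-2}$. Its singular values are almost surely
$$\sigma_j=\frac14\Big(\frac{3\sqrt3}{2\pi j}\Big)^{3/2}\big(1+O(j^{-1+\epsilon})\big),\tag{29}$$
and the numbers $\frac23\,j\log(\sigma_j/\sigma_{j+1})$, computed from one sample, are distributed according to the Gaudin–Mehta law. Fractional Brownian sheets are covered too. By [16], a factor with Hurst index $h$ satisfies (4) with exponent $2h+1$.

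To conclude, when both correlation lengths are macroscopic, the index of the eigenvalue replaces the matrix size as the large parameter. The planar equations of [1] then locate the $j$-th eigenvalue to within $j^\epsilon$ level spacings, and a single sample of the field displays GOE statistics. We expect that $j^\epsilon$ can be improved to $\log j$, and that $x_j-j$ has Gaussian fluctuations of order $\sqrt{\log j}$. Neither is proved here.

## Appendix 1

We first prove (16). Apply (14) with $S=S'=(D+K_0)^{-1/2}$ and $y=\sqrt k$. Since $\operatorname{tr}(1+D)^{-1}\le K$, a large constant $K_0$ gives $\pm W\le\frac12(D+K_0)$ w.o.p. Hence $\operatorname{Re}H_\tau\ge\frac12D-K$. This implies the first part of (16). The second follows by the min–max principle.

We now prove (17). Put $\varepsilon=1/(k\eta)$ and
$$\Delta=\mathcal S[R]+U,\qquad \hat M=(D+U+\zeta-\tau\Delta)^{-1},\qquad \phi=\operatorname{tr}B(R-\hat M).$$
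The resolvent identity gives
$$\phi=-\operatorname{tr}B\hat M\big(\sqrt\tau\,W+\tau\mathcal S[R]\big)R.\tag{30}$$
Fix a small constant $c_0<\beta/8$. Let $\chi\in[0,1]$ be a smooth function of $\Delta$, equal to $1$ for $\|\Delta\|\le c_0$ and to $0$ for $\|\Delta\|\ge2c_0$. On its support,
$$|\hat M|\le\frac K{1+D},\qquad \|R\|_2^2=\frac{k\,|\operatorname{Im}\operatorname{tr}R|}{\eta}\le\frac{Kk}\eta .$$
If (16) holds as well, then
$$\|(1+D)^{1/2}R\|\le K/\eta,\qquad \|(1+D)^{1/2}R\|_2^2\le Kk/\eta .$$

The derivative of $\operatorname{tr}BR$ in a direction $\tilde W$ is $\operatorname{Tr}\tilde W\nabla$, with $\nabla=-\sqrt\tau RBR/k$. Therefore
$$\|\nabla\|_2\le Kk^{-1/2}\eta^{-3/2}.\tag{31}$$
The same bound holds for the gradients of $\chi$ and of the two entries of $\Delta$. It holds for $\phi$ too, because $\operatorname{tr}|B||\hat M|^2\le K$.

In $\mathbb E\,\chi^{2r}|\phi|^{2r}$ we replace one factor $\phi$ by (30) and integrate the explicit $W$ by parts. This amounts to replacing it by an independent copy $\tilde W$ and differentiating everything else in the direction $\tilde W$.

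When the derivative falls on the explicit $R$, formula (9) cancels the term $\tau\mathcal S[R]$. What remains is $\tau k^{-1}\operatorname{tr}B\hat MR^\circ R$, which is at most $K\|R\|_2^2/k^2\le K\varepsilon$.

When the derivative falls on $\chi$, $\phi$, $\bar\phi$ or on the $\Delta$ inside $\hat M$, we use
$$\big|\mathbb E\operatorname{Tr}(\tilde WB')\operatorname{Tr}(\tilde WB'')\big|\le\frac2k\|B'\|_2\|B''\|_2 .$$
With (31) this produces a factor $Kk^{-2}\|R\|_2\,k^{-1/2}\eta^{-3/2}\le K\varepsilon^2$.

The event on which (16) fails is negligible, since all these terms are polynomially bounded. We obtain
$$\mathbb E|\chi\phi|^{2r}\le K_r\Big(\varepsilon\,\mathbb E|\chi\phi|^{2r-1}+\varepsilon^2\,\mathbb E|\chi\phi|^{2r-2}+\varepsilon^{2r}\Big).$$
By Young's inequality $\mathbb E|\chi\phi|^{2r}\le K_r'\varepsilon^{2r}$ for every $r$, so $\chi\phi\prec\varepsilon$.

Apply this to $B=E_1$ and $B=E_2$, and use $\hat M-M=M(\tau\Delta-\zeta)\hat M$ together with (12). On the event $\|\Delta\|\le c_0$,
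$$\Delta-\tau\mathcal S[M\Delta M]=O\big(\|\Delta\|^2+|\zeta|\big)+O_\prec(\varepsilon).$$
By (13), if $c_0$ is small enough, then w.o.p.
$$\|\Delta\|\le c_0\quad\Longrightarrow\quad\|\Delta\|\le K|\zeta|+O_\prec(\varepsilon)\le c_0/2.\tag{32}$$

At $\tau=0$ we have $\Delta=O(|\zeta|+1/k)$. Moreover, w.o.p. $R$ is Lipschitz in $\sqrt\tau$ and $\zeta$ with a polynomial constant. A union bound on a polynomially fine grid lets us iterate (32) from $\tau=0$ to $\tau=1$. Thus $\chi=1$ and $\Delta\prec|\zeta|+\varepsilon$ throughout. Finally $|\operatorname{tr}B(\hat M-M)|\le K(\|\Delta\|+|\zeta|)$, which proves (17).

## Appendix 2

We prove (19). Let $B_0$ be a deterministic real diagonal matrix with $\|B_0\|\le1$, and put
$$B=B_0-\mathcal S[M^*B_0M].$$
This matrix is real, diagonal and bounded. Let $\Pi_y$ be the spectral projector of $H$ on $[-y,y]$, and define
$$a(y)=\mathbb E\,\|\Pi_yB\Pi_y\|_2^2 .$$

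Take $R=(H+i\eta)^{-1}$ with $k^{-3/4}\le\eta\le k^{-1/2}$. The error in (17) is then of order $\varepsilon=1/(k\eta)$. Since $|\operatorname{Im}R|\ge\Pi_\eta/(2\eta)$,
$$a(\eta)\le4\eta^2\,\mathbb E\operatorname{Tr}(B\operatorname{Im}R)^2=2\eta^2\,\mathbb E\big[\operatorname{Tr}BRBR^*-\operatorname{Re}\operatorname{Tr}BRBR\big].\tag{33}$$

Let $(R',M')$ stand for either $(R^*,M^*)$ or $(R,M)$. In both cases there is a bounded diagonal $B_1$ with
$$B_1-\mathcal S[M'B_1M]=B.$$
In the first case $B_1=B_0$. In the second, $B_1-B$ is a block scalar, which exists by (13).

The matrix $Q=RBR'$ satisfies $Q=MBR'-M(W+i\eta-U)Q$. Integration by parts with (9) gives
$$\mathbb E\,WQ=-\mathbb E\Big[\big(\mathcal S[R]+R^\circ/k\big)Q+\big(\mathcal S[Q]+Q^\circ/k\big)R'\Big].$$
The operations $\mathcal S$ and $^\circ$ are symmetric with respect to the trace pairing. Multiplying the equation for $Q$ by $B_1$ and taking the trace, we find
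$$\mathbb E\operatorname{Tr}BQ=\mathbb E\operatorname{Tr}B_1MBR'+\mathbb E\operatorname{Tr}\mathcal EQ,\tag{34}$$
where
$$\mathcal E=B_1M\big(\mathcal S[R]+U-i\eta+R^\circ/k\big)+\mathcal S\big[(R'-M')B_1M\big]+(R'B_1M)^\circ/k .$$
By (17) and $\|R\|\le1/\eta$, the first term on the right of (34) is $O(k)$, and $\mathcal E\prec\varepsilon$.

The Cauchy–Schwarz and Hölder inequalities give
$$|\operatorname{Tr}\mathcal EQ|\le\|\mathcal E\|\,\|R\|_2\,\big\||R|^{1/2}B|R|^{1/2}\big\|_2 .$$
For any $y\ge\eta$, separate in the last norm the pairs of eigenvalues which both lie in $[-y,y]$:
$$\big\||R|^{1/2}B|R|^{1/2}\big\|_2^2\le\frac{\|\Pi_yB\Pi_y\|_2^2}{\eta^2}+\frac{2\|B\|^2}{y}\operatorname{Tr}|R| .$$
By (18), $\|R\|_2^2\prec k/\eta$ and $\operatorname{Tr}|R|\prec k$. Inserting these bounds into (33), we obtain for every $\epsilon>0$
$$a(\eta)\le Kk^\epsilon\Big(k\eta^2+\sqrt{\frac{a(y)}{k\eta}}+\sqrt{\frac\eta y}\,\Big).\tag{35}$$

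We use (35) twice. For $\eta=y=k^{-1/2}$, the trivial bound $a(y)\prec ky$ from (18) gives $a(k^{-1/2})\prec1$. Then $\eta=k^{-3/4}$, $y=k^{-1/2}$ gives $a(k^{-3/4})\prec k^{-1/8}$. By Markov's inequality, with probability $1-O(k^{-1/50})$,
$$\|\Pi B\Pi\|\le k^{-1/20}.$$

For $B_0=E_1$, formula (12) gives $B=E_1-E_2+O(1/k)$. This is the first half of (19). Using it to replace $E_1$ and $E_2$ by $\frac12$ in $\mathcal S[M^*B_0M]$, we get for a general $B_0$, with probability $1-O(k^{-1/50})$,
$$\Pi B_0\Pi=\tfrac12\operatorname{tr}\big(B_0|M|^2\big)\,\Pi+O(k^{-1/20}).\tag{36}$$

The matrix $D$ is not bounded, so we cut it off. Choose $\theta\in(0,1)$ with $(1-\theta)\min(\mu,\nu)>1$. Then $\operatorname{tr}(1+D)^{\theta-1}\le K$, and (14) gives w.o.p.
$$\|(1+D)^{(\theta-1)/2}\,W\,(1+D)^{-1/2}\|\le K.$$
By (16), $\|(1+D)^{1/2}\Pi\|\le K$. The identity $(1+D)\Pi=(1+H)\Pi-W\Pi$ now yields
$$\|(1+D)^{(1+\theta)/2}\,\Pi\|\le K.$$

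Apply (36) to $B_0=\min(D,L)/L$ with $L=k^{1/40}$, and multiply by $L$. The remainder satisfies
$$0\le D-\min(D,L)\le L^{-\theta}(1+D)^{1+\theta},$$
so it contributes $O(L^{-\theta})$ both to $\Pi D\Pi$ and to $\operatorname{tr}D|M|^2$. With (12) this gives $\Pi D\Pi=\bar D\,\Pi+O(k^{-\theta/40})$. Hence (19) holds with $\delta=\theta/50$.
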